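# A Reduced Min-Max Search Method for Constrained Simulation Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained simulation optimization (CSO), each run returns noisy values of an objective and $m$ constraints at a design in $\mathbb R^d$. Existing guarantees multiply the leading accuracy term by $d$ or $d+m$. We show that binding constraints are instead *subtracted* from the dimension, even though their gradients are unavailable and the binding set is unknown. Suppose that at least $k$ constraints bind nondegenerately near the Karush–Kuhn–Tucker (KKT) points. For nonconvex problems with smooth sample paths and common random numbers, our method finds an $\varepsilon$-KKT pair in

$$\widetilde O\big((d-k+1)\,\varepsilon^{-3}+d\,\varepsilon^{-2}\big)$$

runs. We prove a lower bound that matches both terms up to logarithms when $d-k\gtrsim\log(1/\varepsilon)$, even with unrestricted seed reuse. If the multiplier is not requested, the second term drops to order $d/\varepsilon$ for a fixed nondegeneracy margin. The whole problem can then be solved with fewer runs than one $\varepsilon$-accurate gradient estimate requires. The dimension reduction also holds for nonsmooth paths and for independent runs.

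## 1. Introduction

We consider the CSO problem

$$
\begin{aligned}
\min_{x\in\mathbb R^d}\ & h_0(x)=\mathbb E[h_0(x;\xi)]\\
\text{s.t. }\ & h_j(x)=\mathbb E[h_j(x;\xi)]\le 0\quad (j\in\mathcal I),\\
& h_j(x)=\mathbb E[h_j(x;\xi)]=0\quad (j\in\mathcal E),
\end{aligned}\tag{1}
$$

where $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$. A *run* returns all $m+1$ outputs at one design $x$ and one seed $\xi$. Running several designs on the same seed is known as using common random numbers (CRNs). No convexity is assumed.

Jin, Gao and Lam (2026) apply gradient descent-ascent to the Lagrangian of the inequality-constrained problem. Their method reaches a stationarity residual of norm $\varepsilon$ in $\widetilde O((d+m)\varepsilon^{-7})$ runs. They attribute its slower rate, relative to unconstrained optimization, to the handling of constraints. This raises the question of what simulated constraints really cost.

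In many models almost every decision has its own constraint. Examples are staffing with a service target in each period, and one warehouse supplying many retailers with individual fill-rate targets. When $k$ such constraints bind, only

$$p=d-k$$

degrees of freedom remain. The obstacle is that the free directions are unknown and rotate as the design moves. Locating them to accuracy $\varepsilon$ appears to require the whole Jacobian to accuracy $\varepsilon$.

**Our Contributions.** We introduce *reduced min-max search* (RMS), which needs only a rough estimate of the whole Jacobian. It uses that estimate to steer at most $p$ probing directions into the unknown tangent space, and it simulates accurately only along them. The resulting Jacobian model is inaccurate. However, its error is essentially a combination of binding constraint gradients, which the multiplier absorbs.

Let $\kappa$ be the nondegeneracy margin of Assumption 3. For $\varepsilon\le\kappa^2$, RMS has the following costs, up to logarithms.

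| Simulator | Runs to find an $\varepsilon$-KKT point | Extra runs for its multiplier |
|---|---|---|
| CRNs, smooth paths | $(p+1)\varepsilon^{-3}+d\kappa^{-2}\varepsilon^{-1}$ | $d\varepsilon^{-2}$ |
| CRNs, Lipschitz paths | $p\varepsilon^{-4}+\varepsilon^{-3}+d\kappa^{-3}\varepsilon^{-1}$ | $d\varepsilon^{-2}$ |
| Independent runs | $p^2\varepsilon^{-6}+\varepsilon^{-3}+d^2\kappa^{-5}\varepsilon^{-1}$ | $d^2\varepsilon^{-4}$ |

We also prove that the total in the first row is minimax optimal up to logarithms when $p\gtrsim\log(1/\varepsilon)$. To our knowledge, these are the first guarantees for simulated constraints whose leading term does not grow polynomially with the ambient dimension.

**Related Work.** In our units, the nested method of Nguyen and Balasubramanian (2023) uses $O(d\varepsilon^{-6})$ runs. With sampled gradients, Tang, Wang and Zhang (2026) report $O(\varepsilon^{-3})$ samples under expectation constraints. Finite differences multiply such a bound by $d$, so $d\varepsilon^{-3}$ is the benchmark to beat.

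Li, Balasubramanian and Ma (2023) obtain intrinsic-dimension bounds on a manifold whose tangent spaces are given. Larson, Menickelly and Zebiane (2026) use active-set identification to model fewer black-box constraints. We use it to simulate in fewer directions.

RMS draws on several established ideas:

- reduced gradients (Abadie and Carpentier, 1969);
- sensitivities propagated through a fixed-point iteration (Griewank and Faure, 2002);
- variance-reduced linearization of composite problems (Zhang and Xiao, 2022);
- linearized tracking of function values (Ruszczyński, 2021);
- nested variance reduction (Zhou, Xu and Gu, 2020).

Duchi et al. (2015) and Arjevani et al. (2023) prove lower bounds in dimension and in accuracy separately. Xia and Yuan (2026) and Zhang et al. (2026) prove joint bounds for Lipschitz paths. Our construction for smooth paths borrows Xia and Yuan's gated hidden directions and Gaussian observations.

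Section 2 develops the method. Section 3 proves the upper and lower bounds, and Section 4 concludes. The longer lemma proofs are in the appendices.

## 2. Methodology

We first state the assumptions, then construct the estimators, and finally assemble RMS.

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. Write $H=(h_0,\dots,h_m)$, and let $J$ be its Jacobian. A subscript $A$ selects the rows indexed by $A$. The notation $\widetilde O$ hides polynomial factors in the constants $D,\Delta,1/\sigma$ introduced below and in $\log((d+m)/(\varepsilon\beta))$, where $\beta$ is the failure probability.

### 2.1 Problem Formulation and Assumptions

Fix $D\ge4$ and define

$$\mathcal Y=\{y\in\mathbb R^{m+1}: y_0=1,\ y_j\ge0\ (j\in\mathcal I),\ \|y\|\le D\},\qquad \phi(a)=\max_{y\in\mathcal Y}\langle y,a\rangle .$$

The min-max form of (1) is to minimize $\Ph=\phi\circ H$. For a vector $a$ and a matrix $B$, put

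$$R(a,B;y)=\|B^\top y\|+\phi(a)-\langle y,a\rangle,\qquad \mathcal R(x,y)=R(H(x),J(x);y).$$

We call $(x,y)\in\mathbb R^d\times\mathcal Y$ an *$\varepsilon$-KKT pair*, and $x$ an *$\varepsilon$-KKT point*, if $\mathcal R(x,y)\le\varepsilon$. Lemma 7 justifies these names. Note that

$$|R(a,B;y)-R(a',B';y)|\le 2D\|a-a'\|+D\|B-B'\|.\tag{2}$$

We rescale the outputs so that the regularity constants equal one. The starting point is $x_1$.

**Assumption 1.** For all $x,x'$,

$$\|J(x)\|\le1,\qquad \|J(x)-J(x')\|\le\|x-x'\|,\qquad \sum_{j\ge1}\operatorname{Var}h_j(x;\xi)\le1.$$

Moreover, $\Phi(x_1)-\inf\Phi\le\Delta$ for some $\Delta\ge1$, where $\Phi=\phi\circ H$.

**Assumption 2.** One of the following holds, with $\mathbb E L_\xi^2\le1$ in the first two cases.

- **(S)** CRNs are available, and both $H(\cdot;\xi)$ and its Jacobian are $L_\xi$-Lipschitz.
- **(L)** CRNs are available, and $H(\cdot;\xi)$ is $L_\xi$-Lipschitz.
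- **(I)** Runs are independent, and $\mathbb E\|H(x;\xi)-H(x)\|^2\le1$ for all $x$.

Case (S) is the mean-square counterpart of the path regularity used by Jin, Gao and Lam.

**Assumption 3.** There are $\sigma,\kappa\in(0,1]$, $\nu\ge\kappa$ and $k\in\{0,\dots,d\}$ with the following property. Whenever $\Phi(x)\le\Phi(x_1)+1$ and $\mathcal M(x)=\{y\in\mathcal Y:\mathcal R(x,y)\le\kappa\}$ is nonempty:

1. Every $y\in\mathcal M(x)$ has $\|y\|\le D/2$.
2. The set $A(x)=\mathcal E\cup\{j\in\mathcal I:y_j\ge\nu\}$ is the same for all $y\in\mathcal M(x)$.
3. For $A=A(x)$, we have $|A|\ge k$ and $J_A(x)J_A(x)^\top\succeq\sigma^2I$.

No second-order condition is imposed. Two standard situations satisfy the assumption.

*Regular equalities.* Suppose $\mathcal I=\emptyset$ and $J_{\mathcal E}J_{\mathcal E}^\top\succeq\sigma^2I$. Then $\mathcal R(x,y)\le1$ implies $\|y\|\le3/\sigma$. The assumption therefore holds with $k=m$, $\kappa=\nu=1$ and $D=6/\sigma$.

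*Nondegenerate inequalities.* Suppose the sublevel set is compact. Suppose also that every zero of $\mathcal R$ over it has $\|y\|<D/2$, strict complementarity, linearly independent active gradients, and at least $k$ active constraints. By compactness, the positive inequality multipliers and the singular values of the active Jacobians are bounded away from zero. Multipliers are unique, so for small $\kappa$ the point $x$ and all of $\mathcal M(x)$ lie near a single zero of $\mathcal R$. The assumption follows.

For $y\in\mathcal M(x)$ and $A=A(x)$, parts 1 and 2 give

$$y+w\in\mathcal Y\quad\text{whenever }\operatorname{supp}w\subseteq A\text{ and }\|w\|\le\kappa.\tag{3}$$

Maximizing over such $w$ yields

$$\phi(a)-\langle y,a\rangle\ge\kappa\|a_A\|\quad\text{for every }a.\tag{4}$$

### 2.2 Finite-Difference Jacobian Estimator

The cost of estimating $J(x)T$ is governed by the number of columns of $T$.

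**Lemma 1.** Let $T,T'\in\mathbb R^{d\times q}$ have norms at most $2$, where $1\le q\le d$, and let $\tau\le1$. Each of the following can be estimated within $\tau$ with probability at least $1-\beta$. The run counts omit powers of $\log((d+m+1)/\beta)$.

1. The constraint values, with $O(\tau^{-2})$ runs.
2. $J(x)T$, with $O(q\tau^{-2})$ runs under (S) or (L), and $O(q^2\tau^{-4})$ under (I).
3. Under (S), $J(x')T'-J(x)T$, with $O(q(1+\rho^2\tau^{-2}))$ runs, where $\rho=\|x'-x\|+\|T'-T\|$.

*Proof.* It suffices to construct an estimator with bias at most $\tau/2$ that lies within $\tau/6$ of its mean with probability $3/4$. Among $O(\log(1/\beta))$ independent copies, select one within $\tau/3$ of a majority. With probability $1-\beta$ it is within $\tau/2$ of the mean (Hsu and Sabato, 2016). Sample averages then prove part 1.

For part 2, we use a matrix version of the spherical estimator in Shamir (2017). Let $r=\tau/16$, draw $z$ uniformly from the unit sphere of $\mathbb R^q$, and set

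$$f(z)=\frac{H(x+rTz;\xi)-H(x-rTz;\xi)}{2r},\qquad X=qf(z)z^\top .$$

The divergence theorem gives $\mathbb EX=\mathbb E_u J(x+rTu)T$, with $u$ uniform on the unit ball. The bias is thus at most $4r=\tau/4$. Under (I), the two runs use independent seeds and $\mathbb E\|X\|_F^2=O(q^2/r^2)$. Averaging proves that case.

Under (L) or (S), condition on $\xi$. The map $f$ is odd and $\ell$-Lipschitz, with $\ell=2L_\xi$. Therefore

$$\|X\|\le q\ell,\qquad \mathbb E_zX^\top X\preceq q\ell^2I,\qquad \mathbb E_zXX^\top\preceq2q\ell^2I,\qquad \|\mathbb E_zX\|\le\ell.$$

The third bound follows from the spherical Poincaré inequality $\operatorname{Var}\langle v,f(z)\rangle\le\ell^2/(q-1)$ for unit $v$, and it is immediate for $q=1$. The fourth follows from the divergence theorem.

Let $\bar X$ average $q$ independent directions on this seed. Matrix Bernstein (Tropp, 2012) gives

$$\mathbb P_z(\|\bar X-\mathbb E_zX\|\ge t)\le(m+1+q)\exp\Big(-\frac{t^2}{4\ell^2+4\ell t/3}\Big).$$

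Hence $\mathbb E\|\bar X\|^2=O(\lambda^2\mathbb E\ell^2)$, where $\lambda=\log(d+m+2)$. Independent centered matrices of this size satisfy $\mathbb E\|\sum Y_i\|^2\le O(\lambda)\sum\mathbb E\|Y_i\|^2$ (Tropp, 2016). Averaging over $n$ seeds therefore leaves mean-square deviation $O(\lambda^3\mathbb E\ell^2/n)$, which proves part 2.

For part 3, subtract the maps $f$ belonging to $(x',T')$ and $(x,T)$, using the same seed. The difference is odd and has derivative

$$\tfrac12\sum_\pm\big[J(x'\pm rT'z;\xi)T'-J(x\pm rTz;\xi)T\big].$$

On the unit ball this has norm at most $3L_\xi\rho$. The preceding argument applies with $\ell=3L_\xi\rho$ and bias at most $\tau/2$. ∎

### 2.3 Variance Reduction along a Path

Define

$$W(q,\tau)=\begin{cases}q\tau^{-2}&\text{under (S)},\\ q\tau^{-3}&\text{under (L)},\\ q^2\tau^{-5}&\text{under (I)}.\end{cases}$$

**Lemma 2.** Consider at most $1/\tau$ adaptively chosen pairs $(x^i,T^i)$, where $T^i$ has $q$ columns and $\|T^i\|\le2$. Suppose consecutive pairs are at distance $O(\tau)$. With probability at least $1-\beta$, all the products $J(x^i)T^i$ can be estimated online within $\tau$, using $W(q,\tau)$ runs up to constant and logarithmic factors.

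*Proof.* Under (L) and (I), apply Lemma 1 to each pair with fresh seeds.

Under (S), index the $n\le1/\tau$ pairs from zero and estimate the first product directly. For $i\ge1$, let $2^l$ be the largest power of two dividing $i$. Estimate the difference between products $i$ and $i-2^l$, and add it to the stored estimate for $i-2^l$.

Each resulting estimate has at most $2+\log_2(1/\tau)$ summands. Request each summand to accuracy $\tau$ divided by this number. Up to logarithms, a level-$l$ summand costs $O(q4^l)$ runs, and there are at most $n2^{-l}$ of them. Summing over $2^l\le n$ gives $O(qn^2)$, and the first product costs $O(q\tau^{-2})$. A union bound finishes the proof. ∎

### 2.4 Reduced Min-Max Search Algorithm

RMS uses a fine accuracy $\tau=c\varepsilon$ and a coarse accuracy $\delta=c\kappa$. Here $c$ is a sufficiently small inverse polynomial in $D$ and $1/\sigma$. A *chart* consists of a binding set $A$, an approximate right inverse $P$ of $J_A$, and an approximate tangent basis $Z$. The algorithm does not need to know $k$.

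**Algorithm 1 (RMS).** Set $x=x_1$ and estimate $a\approx H(x)$ within $\tau$. Then repeat the following *block*.

1. Estimate $B\approx J(x)$ within $\delta$. Let $\bar y$ minimize $R(a,B;\cdot)$ over $\mathcal Y$. Call the block *far* if the minimum exceeds $\kappa/2$, and *near* otherwise.

2. In a far block, discard the current chart. In a near block, open a new chart if there is none or if the current one has served $\lfloor1/\kappa\rfloor$ blocks. To open a chart:
   - Set $A=\mathcal E\cup\{j\in\mathcal I:\bar y_j\ge\nu\}$ and $P=B_A^\dagger$, the pseudoinverse.
   - Let the columns of $Z$ be an orthonormal basis of $\ker B_A$, and set $T=Z$.
   - Repeat $\lceil\log(1/\varepsilon)\rceil$ times: estimate $M\approx J(x)T$ within $\tau$, and set $T\leftarrow T-PM_A$.

3. Perform $\lfloor\kappa/\varepsilon\rfloor$ iterations of the following.
   - In a far block, set $\widehat J=B$. In a near block, estimate $M\approx J(x)T$ within $\tau$ and set
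   $$\widehat J=B(I-TZ^\top)+MZ^\top,\qquad\text{then}\qquad T\leftarrow T-PM_A.$$
   - Find a saddle point $(s,\hat y)$ of $\min_{\|s\|\le\tau}\max_{y\in\mathcal Y}\langle y,a+\widehat Js\rangle$. Let $g=\phi(a)-\phi(a+\widehat Js)$.
   - If $g\le\tau\varepsilon/4$, **return** $x$. Otherwise set $x\leftarrow x+s$ and $a\leftarrow a+\widehat Js$.
   - If the values of $g$ since $a$ was last estimated sum to at least $\varepsilon$, re-estimate $a\approx H(x)$ within $\tau$.

The successive estimates $B$, and the estimates $M$ in step 3, are produced by Lemma 2. All subproblems are convex and use no runs.

Changing $a_0$ affects none of $R$, $s$ and $g$. The objective value therefore never needs to be estimated. In the analysis we regard $a_0$ as exact at each re-estimation.

## 3. Convergence Analysis

### 3.1 Non-asymptotic Convergence of RMS

**Theorem 1 (Run Complexity of RMS).** Suppose Assumptions 1–3 hold and $\varepsilon\le\kappa^2$. With probability at least $1-\beta$, RMS returns an $\varepsilon$-KKT point after

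$$\widetilde O\left(\frac{W(d-k,\varepsilon)+W(d,\kappa)}{\varepsilon}+\frac1{\varepsilon^3}\right)$$

runs. Completing it to an $\varepsilon$-KKT pair takes a further $\widetilde O(d\varepsilon^{-2})$ runs under (S) or (L), and $\widetilde O(d^2\varepsilon^{-4})$ under (I).

*Proof.* Suppose for now that every estimate has its requested accuracy. The letter $C$ denotes constants that are polynomial in $D$ and $1/\sigma$ and independent of $c$. We maintain the invariant

$$\|a-H(x)\|\le\sqrt c\,\varepsilon,\qquad \Phi(x)\le\Phi(x_1)+1.\tag{5}$$

It holds initially. The proof has three steps. Lemmas 3 and 4 assume that (5) has held up to the current iteration, and are proved in Appendix A.

**Step 1: Describe the error of the Jacobian model.**

**Lemma 3.** Throughout a chart, $|A|\ge k$ and $\|T\|\le2$. Each iteration of a near block changes $T$ by at most $C\tau$, and its model satisfies

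$$\widehat J=J(x)+F+GJ_A(x),\qquad \|F\|\le C\tau,\qquad \|G\|\le C\delta.\tag{6}$$

The error $GJ_A$ can be much larger than $\varepsilon$. The next lemma shows that it harms neither the step nor the stopping rule.

**Step 2: Analyze one iteration.**

**Lemma 4.** In a far block, $g>\tau\kappa/4$. Whenever a step is taken,

$$\|H(x+s)-H(x)-\widehat Js\|\le Cc\,g.\tag{7}$$

If RMS stops, then $\min_{y\in\mathcal Y}\mathcal R(x,y)\le3\varepsilon/4$.

**Step 3: Sum the decreases and count the runs.** Call the iterations between two estimates of $a$ a *cycle*. Since $g\le D\|\widehat J\|\tau\le\varepsilon$, the values of $g$ in a cycle sum to at most $2\varepsilon$. By (7), throughout the cycle,

$$\|a-H(x)\|\le\tau+2Cc\varepsilon\le\sqrt c\,\varepsilon.$$

Over any initial part of a cycle, $\phi(a)$ falls by exactly $\sum g$. Thus $\Phi$ falls by at least

$$\textstyle\sum g-2D\sqrt c\,\varepsilon\ \ge\ \sum g-\varepsilon/2.$$

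For a completed cycle this is at least $\frac12\sum g$. This proves (5) at the next iterate. It also gives $\sum g\le2\Delta+\varepsilon$ over all steps taken.

Suppressing factors in $D,\Delta,1/\sigma$, we obtain the following counts.

- There are $O(\varepsilon^{-2})$ iterations, because each step has $g>c\varepsilon^2/4$.
- There are $O(\varepsilon^{-1})$ cycles. Estimating $a$ costs $\widetilde O(\varepsilon^{-3})$ runs in total.
- There are $O(\kappa^{-2})$ far blocks, because each has $\sum g\ge c\kappa^2/8$.
- Every chart but the last ends at a far block or after at least $1/(4\varepsilon)$ iterations. There are therefore $O(\kappa^{-2}+\varepsilon^{-1})=O(\varepsilon^{-1})$ charts.
- A chart has at most $1/\varepsilon$ iterations, and its $T$ has at most $d-k$ columns. By Lemmas 1–3 it costs $\widetilde O(W(d-k,\varepsilon))$ runs, including its opening.
- There are $O(1/(\kappa\varepsilon))$ blocks, and consecutive starting points are within $\delta$. Their estimates $B$ split into $O(1/\varepsilon)$ sequences, each costing $\widetilde O(W(d,\kappa))$ by Lemma 2.

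These costs sum to the stated bound. Up to the first inaccurate estimate, only $\widetilde O(\varepsilon^{-2})$ estimates are requested. A union bound gives the probability claim.

For the multiplier, estimate the constraint values and all of $J(x)$ within $\tau$, and minimize the estimated residual over $\mathcal Y$. By (2), the true residual is at most $3\varepsilon/4+6D\tau\le\varepsilon$. ∎

### 3.2 A Matching Lower Bound

In this subsection a method may randomize, query anywhere, and reuse any seed adaptively.

**Theorem 2 (Lower Bound).** There are universal constants $c_0,C_0>0$ with the following property. Let $\varepsilon\le c_0$ and $p=d-k\ge C_0\log(1/\varepsilon)$. Consider the instances with $k$ equality constraints that satisfy Assumptions 1–3 in case (S), with $\Delta=1$, $D=4$ and $\sigma=\kappa=\nu=1/2$. Any method that returns an $\varepsilon$-KKT pair with probability at least $2/3$ on each of them needs a budget of at least

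$$c_0\left(\frac{p}{\varepsilon^{3}\log^3(p/\varepsilon)}+\frac{k}{\varepsilon^2}\right)$$

runs. The first term applies even if only a point is requested. The same bounds hold for $k\ge1$ inequality constraints, with $\kappa=1/(32\sqrt k)$, $\nu=4\kappa$ and $\varepsilon\le\kappa^2$.

*Proof.* We begin with an observation about seed reuse. Suppose a run reveals $\langle\theta+\zeta,v\rangle$, where $\zeta\sim N(0,b^2I)$ belongs to the seed. Orthogonalize $v$ against the earlier queries on that seed. The run then supplies at most one new observation

$$\langle\theta,u\rangle+N(0,b^2),\tag{8}$$

where $u$ is a unit vector determined by the past and the noise is fresh. A Gaussian posterior for $\theta$ stays Gaussian, and its precision increases by $uu^\top/b^2$.

In Steps 1 and 2, start at the origin and impose the noiseless constraints $x'/2=0$ on the last $k$ coordinates $x'$.

**Step 1: The cost of the point.** Put $n=\lfloor(p-1)/2\rfloor$ and $K=\lfloor c_1/\varepsilon\rfloor$, for a small universal $c_1$. Among the free coordinates, use $t\in\mathbb R$ and $v\in\mathbb R^{2n}$. Draw independent *keys* $w_1,\dots,w_K\sim N(0,I_n/n)$. Place odd keys in the first $n$ coordinates of $v$ and even keys in the last $n$, so that consecutive keys are orthogonal.

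Fix three functions:

- a smooth nondecreasing $\Gamma$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- a smooth $\alpha:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$;
- $\psi(v)=\|v\|^2/2$ for $\|v\|\le100$, and $\psi(v)=100\|v\|-5000$ otherwise.

For a large universal $\Lambda$, define

$$
\begin{aligned}
U&=3\Gamma(3-2t)+3\sum_{j=1}^K\alpha(t-j)\Gamma(\langle w_j,v\rangle)-9\Gamma(\|v\|/50),\\
V&=4000+10\sum_{j=1}^K\alpha(t-j)\langle w_j,v\rangle,\\
f(t,v)&=-\Lambda t+2\Lambda t\,\Gamma(4t)\big[1-\Gamma(U-1)\big]+\psi(v)-\Gamma(U)V.
\end{aligned}\tag{9}
$$

The objective is $h_0=\varepsilon f$. A sample path replaces $w_j$ by $w_j+K\xi_j$ in $V$ only. The $\xi_j$ are independent, with the same laws as the keys. The next two lemmas are proved in Appendix B.

**Lemma 5.** Suppose all keys have norms in $[\frac12,2]$. Then $f(0)-\inf f$, $\sup\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ are $O(K)$. Moreover,

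$$\|\nabla f(t,v)\|\le1\quad\Longrightarrow\quad \|v\|<100\ \text{ and }\ \langle w_K,v\rangle>1.$$

**Lemma 6.** For a universal $c_2>0$, a method using fewer than $c_2nK^3/\log^3(nK)$ runs outputs $\|v\|<100$ and $\langle w_K,v\rangle>1$ with probability at most $1/10$, averaged over the keys.

For large $C_0$, the norm condition in Lemma 5 has probability at least $0.9$. On this event, a sampled objective and its gradient have Lipschitz constants $O(c_1(1+\max_j\|\xi_j\|))$. Also $\mathbb E\max_j\|\xi_j\|^2=O(1)$, since $n\ge\log K$. Assumptions 1 and 2 therefore hold for small $c_1$. Assumption 3 holds because $\mathcal R\le\frac12$ forces $\|y_{\mathcal E}\|\le1$.

Every $\varepsilon$-KKT point has $\|\nabla f\|\le1$. A successful method thus produces the event in Lemma 6 with probability at least $0.6$. This proves the first term.

**Step 2: The cost of the multiplier.** For $k\ge1$, take

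$$h_0(x;\xi)=\langle\theta+\xi/4,x'\rangle,\qquad \xi\sim N(0,I_k/k),\qquad \theta\sim N(0,100\varepsilon^2I_k/k).$$

The assumptions hold when $\|\theta\|\le1/4$, which has probability at least $0.9$. An $\varepsilon$-KKT pair satisfies $\|\theta+y_{\mathcal E}/2\|\le\varepsilon$.

By (8), after at most $k/(1600\varepsilon^2)$ runs the posterior precision has trace at most $k^2/(50\varepsilon^2)$. The arithmetic-geometric mean inequality bounds the posterior density by $(k/(100\pi\varepsilon^2))^{k/2}$. A ball of radius $\varepsilon$ has volume at most $(2\pi e\varepsilon^2/k)^{k/2}$. The success probability is therefore at most $(e/50)^{k/2}<1/4$, which proves the second term.

**Step 3: Inequalities.** Replace the constraints by $x'/2\le0$, and subtract $\sum_jx'_j/(8\sqrt k)$ from either objective. Set $\theta=0$ for the first objective. For the second, $\|\theta\|\le\kappa$ with probability at least $1-100\kappa^2>0.9$.

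On this event, each $y\in\mathcal M(x)$ has $\|y\|\le2$ and $y_j\ge2(4\kappa-\kappa-\kappa)=\nu$ for $j\ge1$. The coordinates $x'$ contribute a nonnegative amount to $\Phi$. The assumptions therefore hold, and both arguments apply unchanged. ∎

Since $d\kappa^{-2}\varepsilon^{-1}\le d\varepsilon^{-2}$ when $\varepsilon\le\kappa^2$, the two theorems combine as follows.

**Corollary 1.** In the range of Theorem 2, the minimax number of runs needed to find an $\varepsilon$-KKT pair is

$$\widetilde\Theta\big((d-k)\,\varepsilon^{-3}+d\,\varepsilon^{-2}\big).$$

### 3.3 Interpretation and Implications

**Comparison with prior work.** Under Assumption 3, RMS improves on the benchmark $d\varepsilon^{-3}$ by a factor of order $\min\{d/(p+1),1/\varepsilon\}$, up to logarithms. For regular equalities it finds a point in $\widetilde O((p+1)\varepsilon^{-3}+d\varepsilon^{-1})$ runs. When $d\gg(p+1)/\varepsilon$, this is below the $\Omega(d\varepsilon^{-2})$ runs that Step 2 shows necessary to estimate a single gradient.

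**Effect of CRN.** CRNs and path regularity affect the leading term only through the $p$ free directions. When $p=0$, all three bounds for finding a point have the same leading term.

The term $p\varepsilon^{-4}$ in case (L) is also optimal for large $p$. Xia and Yuan (2026) show that finding $\|\nabla h_0\|\le\varepsilon$ on $\mathbb R^p$ takes $\Omega(p\varepsilon^{-4})$ runs when $p\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. Their class has constant smoothness, initial gap and mean-square path Lipschitz constant. Appending the constraints $x'/2=0$ transfers the bound to our setting.

**Implication for problem (1).** By Assumption 3, the pair in Theorem 1 has $\|y\|\le D/2$. It therefore meets the usual KKT conditions to order $\varepsilon$.

**Lemma 7 (Bound for the KKT Gap).** Let $\mathcal R(x,y)\le\varepsilon$ and $\|y\|\le D/2$. Define $b_0=0$, $b_j=[h_j(x)]_+$ on $\mathcal I$, and $b_j=h_j(x)$ on $\mathcal E$. Then

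$$\|J(x)^\top y\|\le\varepsilon,\qquad \|b\|\le2\varepsilon/D,\qquad \sum_{j\ge1}|y_jh_j(x)|\le3\varepsilon.$$

*Proof.* The first bound is immediate. For $b\ne0$, the vector $y+(D/2)b/\|b\|$ lies in $\mathcal Y$, which gives the second. Since $(1,0,\dots,0)\in\mathcal Y$, we have $-\sum_{j\ge1}y_jh_j\le\varepsilon$. The positive terms $y_jh_j$ sum to at most $\|y\|\|b\|\le\varepsilon$, which gives the third. ∎

## 4. Conclusion

Each nondegenerate binding constraint removes one dimension from the leading cost of nonconvex CSO. The full dimension enters only through a rough Jacobian and, if requested, one final multiplier estimate. For smooth paths and $p\gtrsim\log(1/\varepsilon)$, the resulting bound for KKT pairs is optimal up to logarithms.

The saving is large only when most directions are constrained. For $k$ binding inequalities, Assumption 3 forces $\kappa\le D/(2\sqrt k)$, so the result concerns high accuracy. Regular equalities carry no such restriction. As in earlier bounds, the Euclidean regularity constants may themselves grow with $d$ in an application.

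We do not claim optimality for independent runs, for very small $p$, or for the term $d/\varepsilon$ when no multiplier is requested. RMS has not been tested numerically.

# Appendices

## A. Proofs of Lemmas for Theorem 1

### A.1 Proof of Lemma 3

Let the chart open at $x^0$ with estimate $B^0$. By (2) and (5),

$$\mathcal R(x^0,\bar y)\le\kappa/2+C\sqrt c\,\kappa\le\kappa.$$

Thus $A=A(x^0)$ and $|A|\ge k$. The least singular value of $B_A^0$ is at least $\sigma-\delta$, so $B_A^0P=I$ and $\|P\|\le2/\sigma$.

The chart has at most $1/\varepsilon$ steps, each of length at most $c\varepsilon$. Hence $\|J_A(x)-B_A^0\|\le2c$ throughout it. For small $c$,

$$\|I-J_AP\|\le\tfrac14,\qquad \|J_AZ\|\le2c.$$

Put $Q=P(J_AP)^{-1}$. Then $\|Q\|\le3/\sigma$, and $QJ_A$ is the identity on $\operatorname{range}P=\ker Z^\top$. Every update of $T$ has its columns in this subspace. Consequently,

$$Z^\top T=I,\qquad T=Z+Q(J_AT-J_AZ).$$

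In particular, $\|T\|\le2$ whenever $\|J_AT\|\le7c$.

For $T'=T-PM_A$, we have

$$J_AT'=(I-J_AP)J_AT-J_AP(M_A-J_AT).$$

Hence $\|J_AT'\|\le\frac14\|J_AT\|+\frac54\tau$. This is at most $7c$ if $\|J_AT\|\le7c$, and then $\|T'\|\le2$. The subsequent move of $x$ adds at most $2\tau$ to $\|J_AT'\|$.

Initially $\|J_AT\|\le\delta\le c$. By induction, after $i$ updates,

$$\|J_AT\|\le4^{-i}c+6\tau,\qquad \|T\|\le2.$$

After the opening updates, $\|J_AT\|\le7\tau$. Each later update therefore has norm at most $16\tau/\sigma$.

Finally, $I-TZ^\top$ has range in $\ker Z^\top$, so it equals $QJ_A(I-TZ^\top)$. With $G=(B-J)Q$, we obtain

$$
\begin{aligned}
\widehat J-J&=(B-J)(I-TZ^\top)+(M-JT)Z^\top\\
&=GJ_A+\big(M-JT-GJ_AT\big)Z^\top .
\end{aligned}
$$

Within a block, $x$ moves by at most $\delta$, so $\|B-J\|\le2\delta$ and $\|G\|\le6\delta/\sigma$. The last term is $F$, and it has norm at most $\tau+7\tau\|G\|\le C\tau$. ∎

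### A.2 Proof of Lemma 4

Let $\bar x$ be the first point of the block. Apply (2), using (5), (6) and $\|x-\bar x\|\le\delta$. For every $y\in\mathcal Y$, throughout the block,

$$R(a,B;y),\quad R(a,\widehat J;y),\quad \mathcal R(x,y)\quad\text{are all within }\kappa/16\text{ of }\mathcal R(\bar x,y).\tag{10}$$

In a near block, $\bar y$ therefore belongs to $\mathcal M$ at both the first point and the endpoint. It follows that $A(\bar x)$ is the same in consecutive near blocks, and equals the chart's set $A$.

The saddle-point conditions give

$$\phi(a+\widehat Js)=\langle\hat y,a+\widehat Js\rangle,\qquad g=\phi(a)-\langle\hat y,a\rangle+\tau\|\widehat J^\top\hat y\|.\tag{11}$$

Thus $g\ge\tau R(a,\widehat J;\hat y)$. By (10), a far block has $g>\tau\kappa/4$, so RMS cannot stop there.

*The step.* The Taylor remainder is at most $\tau^2/2$, and $\tau^2\le4cg$ whenever a step is taken. It remains to bound $\|(\widehat J-J)s\|$. If $g>\tau\kappa/4$, this is at most $C\delta\tau\le Ccg$.

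Otherwise the block is near, and (10) gives $\hat y\in\mathcal M(\bar x)$. Apply (4) to $a+\widehat Js$ and to $a$. Together with (11), this yields

$$(a+\widehat Js)_A=0,\qquad \|a_A\|\le g/\kappa.$$

By (6),

$$\|J_As\|\le g/\kappa+C\tau^2+C\delta\|J_As\|,$$

so $\|J_As\|\le2g/\kappa+C\tau^2$. Using (6) again,

$$\|(\widehat J-J)s\|\le C\tau^2+C\delta g/\kappa\le Ccg.$$

This proves (7).

*The stopping rule.* At termination, $R(a,\widehat J;\hat y)\le\varepsilon/4$ and $\hat y\in\mathcal M(\bar x)$. Let $w$ be supported on $A$, with $w_A=G^\top\hat y$. Since $\|w\|\le C\delta\le\kappa$, property (3) gives $y=\hat y+w\in\mathcal Y$. By (6) and (4),

$$J^\top y=\widehat J^\top\hat y-F^\top\hat y,\qquad |\langle w,a\rangle|\le\kappa\|a_A\|\le\phi(a)-\langle\hat y,a\rangle.$$

Hence $R(a,J;y)\le\varepsilon/2+C\tau$. Now (2) and (5) give $\mathcal R(x,y)\le3\varepsilon/4$ for small $c$. ∎

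## B. Proofs of Lemmas for Theorem 2

### B.1 Proof of Lemma 5

Call key $j$ *present* if $|t-j|<1$. At most two keys are present, and they are orthogonal. The first two derivatives of $U$ are bounded by universal constants. If $\|v\|\ge100$ or $t\ge K+1$, then $U\le0$. If $\|v\|\le100$, then $0\le V\le8000$.

Therefore $\Gamma(U)V$ and its first two derivatives are universally bounded. Choose $\Lambda>1+\sup|\partial_t(\Gamma(U)V)|$. The first two terms of $f$ sum to $-\Lambda t$ for $t\le1/4$, and to $\Lambda t$ for $t\ge K+1$. In between, this sum and its first two derivatives are $O(K)$. The regularity claims follow.

Suppose $\|\nabla f\|\le1$. Then $\|v\|<100$, since otherwise $\|\nabla_vf\|=100$. Differentiating (9) gives

$$\nabla_vf=(1+\eta)v-\sum_j\alpha(t-j)\big[10\Gamma(U)+3\omega\Gamma'(\langle w_j,v\rangle)\big]w_j,\tag{12}$$

where

$$\omega=2\Lambda t\,\Gamma(4t)\Gamma'(U-1)+\Gamma'(U)V\ge0.$$

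The coefficient $\eta\ge0$ comes from the last term of $U$ and vanishes for $\|v\|\le50$.

By (12), the part of $v$ orthogonal to the present keys has norm at most $1$. Consider the component of $v$ along a present key. If $\langle w_j,v\rangle\in[1,2]$, it has length at most $4$. Otherwise $\Gamma'(\langle w_j,v\rangle)=0$, and (12) bounds its length by $21$. Thus $\|v\|\le43$, so both $\eta$ and the last term of $U$ vanish.

We now consider the possible values of $U$.

- If $U\ge3$, then $\partial_tf=-\Lambda-\partial_t(\Gamma(U)V)<-1$, a contradiction. This also excludes $t\le1/2$.
- If $U\le2$ and $t>1/2$, then $\partial_tf=\Lambda-\partial_t(\Gamma(U)V)>1$, again a contradiction.

Hence $2<U<3$ and $t>1/2$. If $t\le K+1/2$, some key has $\alpha(t-j)=1$. By (12), the component of $v$ along it is at least $10\|w_j\|-1\ge4$. Then $\langle w_j,v\rangle\ge2$, which forces $U\ge3$.

Therefore $t>K+1/2$. Only key $K$ can contribute to $U$, and $U>2$ implies $\langle w_K,v\rangle>1$. ∎

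### B.2 Proof of Lemma 6

Set

$$\ell=\lceil\log(40nK^3)\rceil,\qquad N_0=\left\lfloor\frac{nK^2}{(200e)^2\ell^3}\right\rfloor.$$

Treat the output as one further query. Suppose there are at most $KN_0$ queries, and divide them into epochs of length $N_0$. A query in epoch $j$ is a *hit* if $\|v\|<100$ and $\langle w_i,v\rangle>1$ for some $i\ge j$. It suffices to bound the probability of a hit by $1/10$.

Define a modified simulator that, in epoch $j$, deletes the terms with $i\ge j$ from $U$. It agrees with the true simulator until the first hit. The probability of a hit is therefore the same for both, and we analyze the modified one.

In epoch $j$, the modified $U$ can be positive only when $t<j$. No key with index above $j$ is then present. A response thus depends only on the earlier keys, their noise vectors, and

$$\langle w_j+K\xi_j,v\rangle.$$

For $i>j$, the key $w_i$ is independent of the query. It causes a hit with probability at most $e^{-n/20000}$.

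For $i=j$, reveal the earlier keys and all their noise vectors. Also reveal the displayed inner product after each run of the epoch. By (8), the posterior of $w_j$ is Gaussian, with mean $\hat w$ and covariance $\Sigma\preceq I/n$. The mean starts at zero, and each new observation changes it by

$$\frac{\Sigma u}{\sqrt{u^\top\Sigma u+K^2/n}}\,\gamma,$$

where $\gamma$ is conditionally standard normal. This increment has norm at most $|\gamma|/(K\sqrt n)$.

Burkholder's (1988) inequality for Hilbert-valued martingale differences gives, for $\ell\ge2$,

$$\Big\|\sum_i X_i\Big\|_{L^\ell}\le(\ell-1)\Big(\sum_i\|X_i\|_{L^\ell}^2\Big)^{1/2}.$$

Since $\|\gamma\|_{L^\ell}\le\sqrt\ell$, at every time in the epoch

$$\|\hat w\|_{L^\ell}\le\frac{\ell^{3/2}\sqrt{N_0}}{K\sqrt n}\le\frac1{200e}.$$

Markov's inequality gives $\mathbb P(\|\hat w\|>1/200)\le e^{-\ell}$. Outside this event, a hit on key $j$ requires $\langle w_j-\hat w,v\rangle>1/2$. Its conditional probability is at most $e^{-n/80000}$.

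A union bound over queries and keys gives a total probability of at most

$$nK^3e^{-\ell}+nK^4e^{-n/80000}\le\frac1{10},$$

provided $C_0$ is large enough. ∎
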